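# Every Continuous Strict Descent Algorithm on a Compact Subset of $\mathbb{R}^n$ Is a Concave-Convex Procedure in $2n+O(1)$ Variables

Claude

*Autonomous unpublished manuscript*

**Keywords:** Concave-convex procedure (CCCP), d.c. programs, Zangwill's global convergence theory, converse theorems.

## Abstract

Sriperumbudur and Lanckriet analyzed the concave-convex procedure (CCCP) by showing that it satisfies the hypotheses of the Zangwill–Meyer convergence theory. We prove the converse. Let $T$ be a continuous self-map of a compact subset of $\mathbb{R}^n$ that strictly decreases a continuous objective away from its fixed points. After a continuous embedding into at most $2n+256$ variables, $T$ coincides with CCCP on an invariant set. The d.c. (difference of convex functions) program has the same objective values on that set and the same global minimizers. Both of its components are strictly convex, and the linearized one is continuously differentiable. At least $2n$ variables are needed in the worst case if the linearized component is required to be strictly convex. Closed, strictly monotone point-to-set maps on compact sets are likewise reproduced by the d.c. algorithm with extreme subgradients, in $O(n^2)$ variables. As a consequence, a bounded sequence is an affine image of a CCCP sequence, for a compact feasible set and a strictly convex first component, exactly when its steps tend to zero. We also show that the converse fails if either component must be strongly convex, or if the linearized one must have a locally Lipschitz gradient.

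## 1 Introduction

Let $u$ and $v$ be real-valued convex functions on $\mathbb{R}^N$, with $v$ continuously differentiable, and let $\Omega$ be closed and convex. The concave-convex procedure (Yuille and Rangarajan, 2003) treats the d.c. program

$$\min\{u(z)-v(z): z\in\Omega\} \tag{1}$$

by iterating $z^{(l+1)}\in\mathcal{A}_{cccp}(z^{(l)})$, where

$$\mathcal{A}_{cccp}(z)=\arg\min\{u(z')-\langle\nabla v(z),z'\rangle: z'\in\Omega\}. \tag{2}$$

Sriperumbudur and Lanckriet (2012) placed (2) within the theory of Zangwill (1969) and Meyer (1976). They showed that for strictly convex $u$, under compactness, the iteration is closed and strictly monotone. Its steps therefore vanish, and its limit points form a connected set of fixed points.

Once these two properties are established, their convergence argument makes no further use of convexity. One might expect it to lose a great deal, because (2) is a very special kind of map. In one variable it is nondecreasing. At a smooth nondegenerate interior fixed point its Jacobian is $(\nabla^2u)^{-1}\nabla^2v$ (Salakhutdinov et al., 2003), whose spectrum is real and nonnegative. This raises two questions: (i) Which algorithms can be written as CCCP? (ii) Does the d.c. structure restrict the possible dynamics in any way that Zangwill's theory misses?

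Yuille and Rangarajan (2003) gave examples for (i), among them expectation-maximization (EM), Legendre minimization and Sinkhorn's algorithm. Later work identifies CCCP with a Frank–Wolfe method (Yurtsever and Sra, 2022), or places related methods in a common framework of surrogates (Léger and Aubin-Frankowski, 2023). These works start from algorithms that already have a variational form. For (ii), convergence of the whole sequence is known under a Łojasiewicz inequality combined with strong convexity and smoothness assumptions (Le Thi et al., 2018; Niu, 2022). To our knowledge, no converse to the theorem of Sriperumbudur and Lanckriet has been published.

In this paper, we answer both questions for continuous algorithms on compact sets, allowing a continuous embedding into finitely many variables. Such an algorithm is a CCCP if and only if it is strictly monotone. No surrogate, smoothness or rate of decrease is assumed. The result is in the spirit of the converses to the contraction principle (Bessaga, 1959; Daskalakis et al., 2018): a class of examples turns out to exhaust the abstract theory. It is a structural statement, and does not provide a cheaper way to run the algorithm.

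The difficulty lies in keeping the dimension finite. The surrogates of CCCP all belong to one finite-dimensional space of functions. Within such a space we must find, continuously in the current point $y$, a majorizer that touches the objective at $y$ and is minimized at $Ty$. This has to remain possible as $Ty$ approaches $y$, even when the decrease of the objective is arbitrarily small compared with the step.

Section 2 reviews CCCP and the d.c. algorithm (DCA), and Section 3 recalls the convergence theory. Section 4.1 states the converse theorems, Section 4.2 extends them to point-to-set maps, and Section 4.3 contains the proofs. Section 5 treats local convergence and the regularity of $u$ and $v$, and ends with open questions.

## 2 Review of CCCP and DCA

For $z\in\Omega$ and $z'\in\mathcal{A}_{cccp}(z)$, we have

$$\begin{aligned}(u-v)(z)-(u-v)(z')={}&\big[u(z)-u(z')-\langle\nabla v(z),z-z'\rangle\big]\\&+\big[v(z')-v(z)-\langle\nabla v(z),z'-z\rangle\big].\end{aligned} \tag{3}$$

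The second bracket is nonnegative by convexity. The first is nonnegative by (2), and is positive unless $z\in\mathcal{A}_{cccp}(z)$.

When $u$ is affine, CCCP minimizes a concave function by solving a sequence of problems with linear objectives. This is the successive linearization method used by Bradley and Mangasarian (1998). When $v$ is not differentiable, DCA (Pham Dinh and Le Thi, 1997) replaces $\nabla v(z)$ in (2) by an element of the subdifferential $\partial v(z)$. We speak of *DCA with extreme subgradients* if this element is always an extreme point of $\partial v(z)$.

## 3 Global Convergence Theory and CCCP Representations

From now on, $X\subset\mathbb{R}^n$ is compact with at least two points, $f:X\to\mathbb{R}$ is continuous, and norms are Euclidean. An *algorithm* $\mathcal{A}$ assigns a nonempty set $\mathcal{A}(x)\subset X$ to each $x\in X$. It is *closed* if its graph is closed. It is *strictly monotone* with respect to $f$ if $f(x')<f(x)$ whenever $x'\in\mathcal{A}(x)$ and $x'\ne x$. A single-valued algorithm $T$ is closed exactly when it is continuous.

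**Theorem 1** (Meyer (1976), compact case). *Let $\mathcal{A}$ be closed and strictly monotone, and let $x^{(l+1)}\in\mathcal{A}(x^{(l)})$. Then $\|x^{(l+1)}-x^{(l)}\|\to0$, and the limit points of the sequence form a compact connected set on which $f$ is constant. Each limit point $x$ satisfies $x\in\mathcal{A}(x)$.*

Call (1) *standard* if $u$ is strictly convex and $\Omega$ is compact with nonempty interior. Such an $\Omega$ is described by one real-valued convex constraint, its gauge about an interior point, and Slater's condition holds. Standard programs thus satisfy all the hypotheses of Theorem 5 of Sriperumbudur and Lanckriet (2012), which gives the following.

**Theorem 2** (Sriperumbudur and Lanckriet (2012)). *For a standard program, $\mathcal{A}_{cccp}$ is a continuous map that is strictly monotone with respect to $u-v$. The conclusions of Theorem 1 hold, and the fixed points are stationary points of (1).*

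**Definition 3.** A *CCCP representation* of $(T,f)$ in $N$ variables consists of a program (1) and a continuous injective map $\Phi:X\to\Omega$ such that

$$\mathcal{A}_{cccp}(\Phi(x))=\{\Phi(Tx)\}\quad\text{and}\quad (u-v)(\Phi(x))=f(x)\qquad\text{for all }x\in X.$$

So CCCP started in $\Phi(X)$ stays there, and reproduces both the iterates of $T$ and their objective values.

## 4 Main Results

### 4.1 Converse Theorems for CCCP

**Theorem 4** (Converse theorem for CCCP–I). *A continuous map $T:X\to X$ is strictly monotone with respect to $f$ if and only if $(T,f)$ has a CCCP representation. In that case there is a representation by a standard program such that:*

*(a) $N\le2n+256$ and $\Omega=\operatorname{conv}\Phi(X)$;*

*(b) $v$, as well as $u$, is strictly convex;*

*(c) there is an affine map $L:\mathbb{R}^N\to\mathbb{R}^n$ with $L\Phi(x)=x$ on $X$;*

*(d) the set of global minimizers of (1) is $\Phi(\arg\min_Xf)$.*

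**Remark 5.** (i) Consider a property of an algorithm and its objective that is invariant under homeomorphisms and passes to compact invariant subsets. If it holds for CCCP on all standard programs, then it holds for every continuous strictly monotone algorithm on a compact subset of a Euclidean space. In this sense the analysis behind Theorem 2 loses nothing.

(ii) The theorem covers gradient descent on a compact sublevel set, with any fixed step in $(0,2/\beta)$ when $\nabla f$ is $\beta$-Lipschitz. It covers cyclic block minimization with unique minimizers on a compact product set. It also covers EM on a compact parameter set when the $Q$-function is continuous and the M-step is unique.

(iii) A compact metric space of covering dimension $d$ embeds in $\mathbb{R}^{2d+1}$ (Hurewicz and Wallman, 1941). The equivalence therefore holds on such spaces, with $N\le4d+258$.

Definition 3 concerns starting points in $\Phi(X)$. With an affine $u$, we can also describe arbitrary starting points and all local minimizers.

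**Theorem 6** (Converse theorem for CCCP–II). *Let $T$ be continuous and strictly monotone. In Theorem 4, $u$ can be replaced by an affine function, keeping $\Phi$, $\Omega$, $v$, the representation property and (d). For this program:*

*(a) The extreme points of $\Omega$ are exactly the points of $\Phi(X)$. From any $z^{(0)}\in\Omega$ one can choose $z^{(1)}\in\mathcal{A}_{cccp}(z^{(0)})$ to be an extreme point, and from then on CCCP follows an orbit of $T$.*

*(b) The local minimizers of (1) are exactly the points $\Phi(y)$ such that $y$ is a local minimizer of $f$ on $X$ and $Ty=y$.*

We have not optimized the constant 256. The leading term $2n$ is optimal among representations with a strictly convex $v$.

**Theorem 7** (Number of variables). *For every $n\ge1$, there is a continuous strictly monotone map on a closed ball of $\mathbb{R}^n$ such that every CCCP representation with strictly convex $v$ has $N\ge2n$. This holds whichever continuous objective is represented.*

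Theorem 4 also determines which sequences CCCP can produce.

**Corollary 8** (CCCP sequences). *Let $\{x^{(l)}\}$ be a bounded sequence in $\mathbb{R}^n$. There exist a standard program, a CCCP sequence $\{z^{(l)}\}$ and an affine map $L$ with $Lz^{(l)}=x^{(l)}$ for all $l$ if and only if $\|x^{(l+1)}-x^{(l)}\|\to0$. In that case $\{(u-v)(z^{(l)})\}$ can be any prescribed bounded strictly decreasing sequence, and $L$ can be chosen to map the limit set of $\{z^{(l)}\}$ homeomorphically onto that of $\{x^{(l)}\}$.*

Every nonempty compact connected subset of $\mathbb{R}^n$ is the limit set of a sequence with vanishing steps: concatenate finer and finer chains that fill it. Up to homeomorphism, every limit set allowed by Theorem 2 therefore occurs.

### 4.2 Extensions

Theorem 1 applies to point-to-set maps, whereas CCCP on a standard program is single-valued. The remaining algorithms are accounted for by DCA.

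**Theorem 9** (Converse theorem for DCA). *Let $\mathcal{A}$ be closed and strictly monotone on $X$. There are a continuous injective map $\Phi:X\to\mathbb{R}^N$ with $N=O(n^2)$, an affine function $u$ and a real-valued convex function $v$ such that $(u-v)\circ\Phi=f$ and the following holds. The sequences generated from $\Phi(x^{(0)})$ by DCA with extreme subgradients on $\Omega=\operatorname{conv}\Phi(X)$ are exactly the images under $\Phi$ of the sequences generated from $x^{(0)}$ by $\mathcal{A}$.*

### 4.3 Proofs

Replacing $f$ by $\alpha f+\beta$ with $\alpha>0$ only rescales $u$ and $v$ and shifts $u$. We may therefore assume $0\le f\le1$. Lemma 16 in the Appendix provides a continuous $\psi:[0,1]\to\mathbb{R}^{16}$ with

$$\|\psi(s)-\psi(t)\|^4\ge4|s-t|. \tag{4}$$

We first construct a quartic with two wells. Its leading term, a product of two squared distances, is the usual device for neighborly embeddings (see Kalai and Wigderson, 2008). The correction term makes one well the point of contact and the other the minimizer of the surrogate.

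**Lemma 10.** *Let $\xi:X\to\mathbb{R}^k$ be continuous and satisfy $\|\xi(x)-\xi(x')\|^4\ge4|f(x)-f(x')|$ on $X$. Let $y,y'\in X$ satisfy $y'=y$ or $f(y')<f(y)$. Put*

$$d=\|\xi(y)-\xi(y')\|,\qquad \varepsilon=\frac{f(y)-f(y')}{18\,(1+\operatorname{diam}\xi(X))^4}.$$

*For $x\in X$, write $a=\|\xi(x)-\xi(y)\|$ and $b=\|\xi(x)-\xi(y')\|$, and define*

$$W_{y,y'}(x)=a^2\big(b^2+\varepsilon(2d^2-a^2)\big).$$

*Then:*

*(a) $W_{y,y'}(x)\ge0$, with equality if and only if $\xi(x)=\xi(y)$.*

*(b) $f(x)+W_{y,y'}(x)\ge f(y')+W_{y,y'}(y')$, with equality if and only if $\xi(x)=\xi(y')$.*

*(c) $W_{y,y'}$ is a linear combination of $1$ and the functions*

$$\xi_i,\qquad \xi_i\xi_j\ \ (i\le j),\qquad \xi_i\|\xi\|^2,\qquad \|\xi\|^4, \tag{5}$$

*with coefficients that are continuous in $(y,y')$.*

*Proof.* Part (c) follows by expanding. Write $W=W_{y,y'}(x)$. If $y'=y$, then $W=a^4\ge4|f(x)-f(y)|$, which gives (a) and (b).

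Otherwise $d>0$ and $0<\varepsilon\le1/18$. Since $a^2\le2b^2+2d^2$, we have

$$W\ge(1-2\varepsilon)a^2b^2\ge a^2b^2/2. \tag{6}$$

If $b=0$, then $f(x)=f(y')$ and $W=\varepsilon d^4=W_{y,y'}(y')>0$. This proves (a) and the case of equality in (b). It remains to show that $f(x)+W>f(y')+\varepsilon d^4$ when $b>0$.

Suppose $a\ge d/2$. Then $|a^2-d^2|\le b(a+d)\le3ab$, so

$$W-\varepsilon d^4=a^2b^2-\varepsilon(a^2-d^2)^2\ge a^2b^2/2>0.$$

This suffices if $f(x)\ge f(y')$. If $f(x)<f(y')$, then both $a^4$ and $b^4$ are at least $4(f(y')-f(x))$. Hence $a^2b^2/2>f(y')-f(x)$, as required.

Suppose $a<d/2$. Then $b>a$, and (6) gives $W\ge a^4/2\ge f(y)-f(x)$. Thus $f(x)+W\ge f(y)>f(y')+\varepsilon d^4$, by the choice of $\varepsilon$. □

Taking $\xi=(x,\psi\circ f)$ would lead to $O(n^2)$ variables. To reach $2n+O(1)$, we replace $x$ in $\xi$ by four coordinates that move much more than $x$ does at every small step. The stopping-time function $\theta$ below adapts a construction from topological dynamics (Lindenstrauss, 1999).

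**Lemma 11.** *Let $T$ be continuous and strictly monotone, and put $\delta(x)=\|Tx-x\|$. There is a continuous $c:X\to\mathbb{R}^4$ with*

$$\|c(Tx)-c(x)\|\ge\min\{1/2,\ \delta(x)^{1/2}\}\qquad\text{for all }x\in X.$$

*Proof.* Fix $r>0$. Let $\chi:X\to[0,1]$ be continuous, equal to $1$ on $\{\delta\ge r\}$ and to $0$ on $\{\delta\le r/2\}$. On the compact set $\{\delta\ge r/2\}$, the decrease $f-f\circ T$ is bounded below by some $\eta>0$. No orbit can therefore spend more than $1/\eta$ consecutive steps in this set. Consequently

$$\theta(x)=\sum_{l\ge0}\ \prod_{i=0}^{l}\chi(T^ix)$$

is a finite sum of continuous functions. It satisfies $\theta(x)=\chi(x)(1+\theta(Tx))$. The continuous function $e=\exp(\mathrm{i}\pi\theta)$ thus has modulus one, and $e(Tx)=-e(x)$ whenever $\delta(x)\ge r$.

Set $r_0=\infty$. We choose $r_1>r_2>\cdots>0$ recursively, and let $e_j$ be the function just constructed for $r=r_j$. By uniform continuity, we can take $r_j\le4^{-j-1}$ so small that

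$$\|x-x'\|<r_j\quad\Longrightarrow\quad\sum_{i<j}|e_i(x)-e_i(x')|\le\tfrac13\,2^{-j-1}.$$

Define

$$c=\Big(\sum_{j\text{ odd}}2^{-j}e_j,\ \sum_{j\text{ even}}2^{-j}e_j\Big)\in\mathbb{C}^2=\mathbb{R}^4.$$

There is nothing to prove if $\delta(x)=0$. Otherwise choose $j$ with $r_j\le\delta(x)<r_{j-1}$, and consider the component of $c(Tx)-c(x)$ that contains $e_j$. Its $j$th term has modulus $2\cdot2^{-j}$. The later terms contribute at most $\frac23 2^{-j}$. The earlier terms have index at most $j-2$, and contribute at most $\frac13 2^{-j}$ by the choice of $r_{j-1}$.

Hence $\|c(Tx)-c(x)\|\ge2^{-j}$. This equals $1/2$ if $j=1$. If $j\ge2$, it exceeds $\delta(x)^{1/2}$, since $\delta(x)<r_{j-1}\le4^{-j}$. □

**Lemma 12.** *Let $T$ be continuous and strictly monotone. There are $N\le2n+256$ and continuous maps $\Phi,Y:X\to\mathbb{R}^N$ with the following properties. The set $\Phi(X)$ affinely spans $\mathbb{R}^N$, and there are affine maps $L,\ell$ with $L\Phi(x)=x$ and $\ell(\Phi(x))=f(x)$. Moreover, the function*

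$$D(x,y)=-\langle Y(y),\Phi(x)-\Phi(y)\rangle \tag{7}$$

*satisfies*

$$D(x,y)>0\qquad\text{for }x\ne y, \tag{8}$$

$$f(x)+D(x,y)>f(Ty)+D(Ty,y)\qquad\text{for }x\ne Ty. \tag{9}$$

*Proof.* Take $c$ from Lemma 11 and put $\xi=(c,\psi\circ f):X\to\mathbb{R}^{20}$. By (4), Lemma 10 applies to every pair $(y,Ty)$.

Identify $p\in\mathbb{R}^4$ and $x\in\mathbb{R}^n$ with real polynomials of degrees at most $3$ and $n-1$. Let $M(p)x\in\mathbb{R}^{n+3}$ be the coefficient vector of their product. The matrix $M(p)$ is linear in $p$. A product of nonzero polynomials is nonzero, so by compactness $\|M(p)x\|\ge\sigma\|p\|\|x\|$ for some $\sigma>0$.

If $Ty=y$, put $\lambda(y)=0$. Otherwise let $M_y=M(c(Ty)-c(y))$, which has full column rank, and put

$$\lambda(y)=M_y(M_y^\top M_y)^{-1}(Ty-y).$$

Then $M_y^\top\lambda(y)=Ty-y$, and Lemma 11 gives

$$\|\lambda(y)\|\le\sigma^{-1}\max\{2\delta(y),\delta(y)^{1/2}\}.$$

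So $\lambda$ is continuous on all of $X$, including the fixed points. Define

$$m_y(x)=y+M(c(x)-c(y))^\top\lambda(y).$$

This vector equals $y$ when $c(x)=c(y)$, and equals $Ty$ when $c(x)=c(Ty)$. Now set

$$D(x,y)=\|x-m_y(x)\|^2+W_{y,Ty}(x).$$

Both terms are nonnegative and vanish at $x=y$. If $D(x,y)=0$, then Lemma 10(a) gives $c(x)=c(y)$, and so $x=m_y(x)=y$. This proves (8).

The first term also vanishes at $x=Ty$, so Lemma 10(b) gives the weak form of (9). Equality forces $c(x)=c(Ty)$, and then $x=m_y(x)=Ty$. This proves (9).

Finally, we have

$$\|x-m_y(x)\|^2=\|x\|^2-2\langle x,\,y-M(c(y))^\top\lambda(y)\rangle-2\langle M(c(x))x,\lambda(y)\rangle+\|m_y(x)\|^2.$$

The last term is a polynomial of degree at most two in $c(x)$. Therefore $D(\cdot,y)$ lies in the space of functions on $X$ spanned by $1$ and the following:

- the $n$ coordinates of $x$;
- the $n+3$ coordinates of $M(c(x))x$;
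- the two functions $\|x\|^2$ and $f(x)$;
- the $20+210+20+1=251$ functions in (5).

Its coefficients are continuous in $y$. Choose a basis $1,\Phi_1,\dots,\Phi_N$ of this space, so that $N\le2n+256$. Linear independence means that $\Phi(X)$ affinely spans $\mathbb{R}^N$. The maps $L$ and $\ell$ exist because the coordinates of $x$ and the function $f$ belong to the space. Expanding $D(\cdot,y)$ in the basis and using $D(y,y)=0$ gives (7), with $Y$ continuous. □

*Proof of Theorem 4.* Suppose that a representation exists and that $Tx\ne x$. Then $\Phi(x)\notin\mathcal{A}_{cccp}(\Phi(x))$, so (3) gives $f(Tx)<f(x)$.

Conversely, let $T$ be strictly monotone, and take $\Phi,Y,L,\ell$ from Lemma 12. The map $\Phi$ is injective because $L\Phi(x)=x$. The set $\Omega=\operatorname{conv}\Phi(X)$ is compact with nonempty interior. This gives (a) and (c).

By (7) and (8), the triples $(\Phi(y),0,Y(y))$, $y\in X$, satisfy the hypotheses of Lemma 17(b) in the Appendix. We obtain a strictly convex, continuously differentiable $v$ with

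$$v(\Phi(y))=0,\qquad\nabla v(\Phi(y))=Y(y).$$

Every point of $\Omega\setminus\Phi(X)$ is a nontrivial convex combination of points of $\Phi(X)$. Hence $v<0$ on $\Omega\setminus\Phi(X)$.

Next consider the compact set formed by the triples

$$\big(\Phi(Ty),\,f(Ty),\,Y(y)\big)\quad\text{and}\quad\big(\Phi(y),\,f(y),\,Y(y)+\nabla\ell\big),\qquad y\in X.$$

The gaps (10) from these two triples to any triple of the form $(\Phi(x),f(x),\cdot)$ are, respectively,

$$f(x)+D(x,y)-f(Ty)-D(Ty,y)\quad\text{and}\quad D(x,y).$$

By (8) and (9), Lemma 17(a) applies. It yields a strictly convex $w$ with $w\circ\Phi=f$ and $Y(y)\in\partial w(\Phi(Ty))$. Put

$$u=\max\{w,\ \ell+v/2\}.$$

Then $u$ is strictly convex, which completes (b), and $(u-v)\circ\Phi=f$. Since $u\ge w$ with equality on $\Phi(X)$, we still have $Y(y)\in\partial u(\Phi(Ty))$. Thus $\Phi(Ty)$ is the unique minimizer of $u-\langle Y(y),\cdot\rangle$, that is, $\mathcal{A}_{cccp}(\Phi(y))=\{\Phi(Ty)\}$.

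On $\Omega$ we have $\ell\ge\min_Xf$. So $u-v\ge\ell-v/2>\min_Xf$ on $\Omega\setminus\Phi(X)$, which proves (d). □

*Proof of Theorem 6.* Take $u=\ell$. At $z=\Phi(x)$, the affine function $\ell(z)-\langle Y(y),z\rangle$ equals $f(x)+D(x,y)$ up to a term independent of $x$. By (9), its unique minimizer on $\Phi(X)$, and hence on $\Omega$, is $\Phi(Ty)$. So we have a representation. Property (d) follows as before, since $\ell-v>\min_Xf$ on $\Omega\setminus\Phi(X)$.

All extreme points of $\Omega$ lie in $\Phi(X)$. By (8), each $\Phi(y)$ is the unique maximizer of $\langle Y(y),\cdot\rangle$ on $\Omega$, so it is extreme. An affine function attains its minimum over $\Omega$ at an extreme point, and (a) follows.

A local minimizer of the strictly concave function $\ell-v$ on $\Omega$ must be an extreme point $\Phi(y)$. Then $y$ is a local minimizer of $f$. The first-order optimality condition gives $\Phi(y)\in\mathcal{A}_{cccp}(\Phi(y))$, so $Ty=y$.

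Conversely, let $y$ be a local minimizer of $f$ with $Ty=y$. For $z\in\Omega$, choose $x(z)\in X$ with $\Phi(x(z))\in\mathcal{A}_{cccp}(z)$. As $z\to\Phi(y)$, continuity of $\nabla v$ shows that every limit point of $\Phi(x(z))$ belongs to $\mathcal{A}_{cccp}(\Phi(y))=\{\Phi(y)\}$. Hence $x(z)\to y$. For $z$ close to $\Phi(y)$, (3) then gives $(\ell-v)(z)\ge f(x(z))\ge f(y)$. □

*Proof of Theorem 7.* Let $B$ be the closed unit ball and $X=3B$. Take a continuous surjection $\gamma:[2,3]\to B$, and define

$$Tx=\begin{cases}x,&\|x\|\le1,\\ (2-\|x\|)\,x/\|x\|+(\|x\|-1)\gamma(2),&1\le\|x\|\le2,\\ \gamma(\|x\|),&2\le\|x\|\le3.\end{cases}$$

This map is continuous and takes values in $B$. It is strictly monotone with respect to $\max\{\|x\|-1,0\}$.

Consider any representation with $v$ strictly convex, and let $h$ equal $u$ on $\Omega$ and $+\infty$ elsewhere. The map $Y=\nabla v\circ\Phi$ is continuous and injective, and $Y(x)\in\partial h(\Phi(Tx))$.

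For every $b\in B$, the set $T^{-1}(b)$ contains an $(n-1)$-sphere. So $\partial h(\Phi(b))$ contains a homeomorphic copy of that sphere, together with its compact convex hull. By the Borsuk–Ulam theorem, this hull has dimension at least $n$. Its projection $P_I$ onto some set $I$ of $n$ coordinates therefore has nonempty interior.

We now use a standard argument on the singular points of convex functions (Anderson and Klee, 1952). For such an $I$, a closed ball $Q\subset\mathbb{R}^I$ with rational center and positive rational radius, and an integer $R$, put

$$E_{I,Q,R}=\big\{b\in B:\ Q\subset P_I\{p\in\partial h(\Phi(b)):\|p\|\le R\}\big\}.$$

These countably many sets cover $B$. They are closed, because $\partial h$ has a closed graph. By Baire's theorem, one of them contains a nonempty open subset of $\mathbb{R}^n$.

Let $b,b'$ belong to this set, and suppose that $\Phi(b)$ and $\Phi(b')$ agree in all coordinates outside $I$. Monotonicity of $\partial h$ gives

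$$\langle q-q',P_I(\Phi(b)-\Phi(b'))\rangle\ge0\qquad\text{for all }q,q'\in Q.$$

Hence $\Phi(b)=\Phi(b')$, and $b=b'$. The remaining $N-n$ coordinates of $\Phi$ thus map an open subset of $\mathbb{R}^n$ continuously and injectively into $\mathbb{R}^{N-n}$. Invariance of domain gives $N-n\ge n$. □

*Proof of Corollary 8.* Necessity follows from Theorem 2. For sufficiency, let $f_l$ decrease strictly to $f_\infty>-\infty$, and let $\Lambda$ be the limit set of $\{x^{(l)}\}$. The set

$$X=\{(x^{(l)},f_l):l\ge0\}\cup(\Lambda\times\{f_\infty\})\subset\mathbb{R}^{n+1}$$

is compact. Let $T$ send $(x^{(l)},f_l)$ to $(x^{(l+1)},f_{l+1})$ and fix all other points. The points $(x^{(l)},f_l)$ are isolated and the steps vanish, so $T$ is continuous. It is strictly monotone with respect to the last coordinate.

Apply Theorem 4, and put $z^{(l)}=\Phi(x^{(l)},f_l)$. The limit set of this sequence is $\Phi(\Lambda\times\{f_\infty\})$. The first $n$ components of the affine map in (c) give the required $L$. □

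*Proof of Theorem 9.* The graph $G=\{(y,y'):y'\in\mathcal{A}(y)\}$ is compact. Apply Lemma 10 to the pairs in $G$, with the injective map $\xi(x)=(x,\psi(f(x)))$.

Let $\Phi(x)$ consist of $f(x)$, the functions (5), and $n+1$ further coordinates that are identically zero. Then $N=O(n^2)$. Let $u$ be the first coordinate function. By Lemma 10(a) and (c),

$$W_{y,y'}(x)=-\langle Y(y,y'),\Phi(x)-\Phi(y)\rangle$$

for a continuous $Y:G\to\mathbb{R}^N$. The last $n+1$ coordinates of $Y(y,y')$ are unconstrained, and we set them equal to $(y',\|y'\|^2)$. Define

$$v(z)=\max_{(y,y')\in G}\langle Y(y,y'),z-\Phi(y)\rangle.$$

By Lemma 10(a), $v(\Phi(x))=0$, and the maximum is attained exactly at the pairs with $y=x$. The subdifferential of a maximum of affine functions over a compact set is the convex hull of the active slopes. Hence

$$\partial v(\Phi(x))=\operatorname{conv}\{Y(x,x'):x'\in\mathcal{A}(x)\}.$$

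Every extreme point of this set is some $Y(x,x')$. Conversely, every $Y(x,x')$ is extreme, because the last coordinates lie on a paraboloid and determine $x'$. By Lemma 10(b), the unique minimizer of $u-\langle Y(x,x'),\cdot\rangle$ on $\Omega$ is $\Phi(x')$. The possible steps from $\Phi(x)$ therefore lead exactly to the points of $\Phi(\mathcal{A}(x))$. □

## 5 Local Convergence and Regularity

Sriperumbudur and Lanckriet (2012, Section 5) asked whether CCCP converges to a local minimizer when started near it, and at what rate. For standard programs, every continuous asymptotically stable iteration occurs near a unique global minimizer.

**Corollary 13.** *Let $x_*$ be an asymptotically stable fixed point of a continuous map $T$ defined near $x_*\in\mathbb{R}^n$. On some compact invariant neighborhood of $x_*$, and for a suitable objective, $T$ is represented by a standard program whose unique global minimizer is $\Phi(x_*)$.*

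*Proof.* We use the classical construction of a Lyapunov function. On a small closed ball $B$ about $x_*$, the iterates converge uniformly to $x_*$. So $h(x)=\sup_{l\ge0}\|T^lx-x_*\|$ is continuous on $B$. For $r>0$ smaller than the radius of $B$, the set $X=\{x\in B:h(x)\le r\}$ is a compact invariant neighborhood of $x_*$.

Put $f=\sum_{l\ge0}2^{-l}h\circ T^l$. Along each orbit, $h$ is nonincreasing and tends to zero. Hence $f(Tx)<f(x)$ and $f(x)>0=f(x_*)$ for $x\ne x_*$. Theorem 4 now applies. □

For instance, every linear iteration with spectral radius below one occurs, including those with negative or complex eigenvalues. So does the arbitrarily slow convergence that continuous maps can exhibit. When the minimizer is not isolated, local convergence can fail altogether.

**Example 14.** On the annulus $X=\{(1+s)e^{\mathrm{i}\vartheta}:0\le s\le1\}$, let

$$T(s,\vartheta)=(s-s^3/2,\ \vartheta+s),\qquad f(s,\vartheta)=s.$$

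This map is continuous and strictly monotone, and it fixes the unit circle pointwise. If $s_0>0$, then $s_l=s_0\prod_{i<l}(1-s_i^2/2)$ decreases to zero. Hence $\sum_ls_l^2=\infty$, and so $\sum_ls_l=\infty$. The orbit accumulates at every point of the unit circle.

Theorem 4 gives a standard program whose global minimizers form a closed curve. Arbitrarily close to each of them there are starting points from which CCCP accumulates on the entire curve.

The same example shows that the regularity in Theorem 4 cannot be raised to the level assumed in analyses based on the Łojasiewicz inequality.

**Proposition 15.** *In any CCCP representation of the map in Example 14, for any continuous objective and any $N$, neither $u$ nor $v$ is strongly convex on $\Omega$, and $\nabla v$ is not locally Lipschitz on $\mathbb{R}^N$.*

*Proof.* Take an orbit $x^{(l)}=(s_l,\vartheta_l)$ with $s_0>0$. If $u$ or $v$ is strongly convex, the corresponding bracket in (3) is at least a positive constant times $\|z-z'\|^2$. If $\nabla v$ is locally Lipschitz, the second bracket is at least a positive constant times $\|\nabla v(z)-\nabla v(z')\|^2$ for $z,z'\in\Phi(X)$. The latter bound follows by taking a short gradient step from $z'$ for the function $v-\langle\nabla v(z),\cdot\rangle$, which is minimized at $z$. Summing (3) along the orbit gives, in each case,

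$$\sum_l\|\Psi(x^{(l+1)})-\Psi(x^{(l)})\|^2<\infty,\qquad\text{with }\Psi=\Phi\text{ or }\Psi=\nabla v\circ\Phi.$$

The map $\Psi$ is continuous. It is injective on the unit circle, because $\Psi(x)$ determines $Tx$.

Split the steps into consecutive blocks, ending each block as soon as the angle has advanced by at least $\pi/2$. Each advance lies in $[\pi/2,3]$. By compactness, the values of $\Psi$ at the two ends of every sufficiently late block are at distance at least some $\kappa>0$. If block $j$ has $n_j$ steps, the Cauchy–Schwarz inequality shows that it contributes at least $\kappa^2/n_j$ to the sum. Thus $\sum_j1/n_j<\infty$.

On the other hand, $s_l$ is decreasing and its sum over any block is at most $3$. So $s_l\le3/n_j$ throughout block $j+1$, and the sum of $s_l^2$ over that block is at most $9/n_j$. This contradicts $\sum_ls_l^2=\infty$. □

Two questions remain open. First, does the lower bound $2n$ persist when $v$ need not be strictly convex? Second, which algorithms have a representation with strongly convex $u$? By (3), it is necessary that $f(x)-f(Tx)\ge\|\Psi(x)-\Psi(Tx)\|^2$ for some continuous embedding $\Psi$ into a Euclidean space. We do not know whether this is sufficient.

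## 6 Conclusion

Up to a continuous embedding, the continuous strictly monotone algorithms on compact subsets of $\mathbb{R}^n$ are exactly the restrictions of CCCP to compact invariant sets, and $2n+O(1)$ variables suffice. CCCP is therefore as general as the single-valued Zangwill–Meyer theory used to analyze it, and DCA with extreme subgradients covers the point-to-set case. Stronger topological conclusions about CCCP sequences require assumptions beyond strict convexity and continuous differentiability.

## Appendix: Supplementary Results

The first lemma is an explicit form of the lower estimate in the snowflake embedding theorem of Assouad (1983). Its role here is related to the example by Whitney (1935) of a function that is not constant on a connected set of critical points.

**Lemma 16.** *There is a continuous $\psi:[0,1]\to\mathbb{C}^8=\mathbb{R}^{16}$ that satisfies (4).*

*Proof.* For $r=0,\dots,7$, put

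$$\psi_r(s)=8\sum_{j\ge0,\ j\equiv r\ (\mathrm{mod}\ 8)}2^{-j/4}\exp(\mathrm{i}2^js).$$

Given $\tau=|s-t|>0$, choose $j$ with $1<2^j\tau\le2$, and let $r\equiv j \pmod 8$. We measure the terms of $\psi_r(s)-\psi_r(t)$ in units of $8\cdot2^{-j/4}$. The $j$th term has modulus at least $2\sin(1/2)>0.95$. The later terms total at most $2\sum_{l\ge1}4^{-l}=2/3$. The earlier ones total at most $2\sum_{l\ge1}64^{-l}=2/63$.

Since $0.95-2/3-2/63>1/4$, we obtain $|\psi_r(s)-\psi_r(t)|\ge2\cdot2^{-j/4}\ge2(\tau/2)^{1/4}$, which implies (4). □

The second lemma is a strictly convex variant of the $C^1$ convex extension theorem of Azagra and Mudarra (2017). Convex interpolation of a different kind was used to construct examples in optimization by Bolte and Pauwels (2022). For triples $s=(z,g,p)$ and $s'=(z',g',p')$ in $\mathbb{R}^N\times\mathbb{R}\times\mathbb{R}^N$, define

$$\operatorname{gap}(s,s')=g'-g-\langle p,z'-z\rangle. \tag{10}$$

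A convex function $w$ *interpolates* $s$ if $w(z)=g$ and $p\in\partial w(z)$.

**Lemma 17.** *Let $S$ be a nonempty compact set of triples. Suppose that $\operatorname{gap}(s,s')\ge0$ for all $s,s'\in S$, with strict inequality whenever $z\ne z'$.*

*(a) Some real-valued strictly convex function of superlinear growth interpolates $S$.*

*(b) If distinct triples of $S$ have distinct first components, then some strictly convex, continuously differentiable function interpolates $S$.*

*Proof.* (a) For $t>0$, let $\mu(t)$ be the minimum of $1$ and all gaps between triples of $S$ with $\|z-z'\|\ge t$. The function $\mu$ is nondecreasing, and it is positive by compactness. Let $R\ge1$ bound all the distances $\|z-z'\|$, and put

$$\omega(t)=R^{-2}\int_0^t\tau\mu(\tau)\,d\tau.$$

Then $\omega$ is strictly increasing and strictly convex, and it grows quadratically. Moreover, $\omega\le\mu$ on $(0,R]$. Define

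$$w(\zeta)=\max_{(z,g,p)\in S}\big\{g+\langle p,\zeta-z\rangle+\omega(\|\zeta-z\|)\big\}.$$

This is an attained maximum of strictly convex functions, so it is strictly convex. It is also superlinear. For $s'\in S$, the inequality $\omega\le\mu$ shows that every term is at most $g'$ at $\zeta=z'$. The term indexed by $s'$ then gives $w(z')=g'$ and $p'\in\partial w(z')$.

(b) Associate with $s$ the dual triple $s^*=(p,\langle p,z\rangle-g,z)$. We have $\operatorname{gap}(s^*,s'^*)=\operatorname{gap}(s',s)$. If $p\ne p'$, then $z\ne z'$ by assumption, so this gap is positive. Part (a) thus gives a strictly convex superlinear interpolant of the dual triples. Its conjugate is real-valued and continuously differentiable (Rockafellar, 1970, Theorem 26.3 and Corollary 25.5.1), and it interpolates $S$. So every set satisfying the hypotheses of (b) has a $C^1$ convex interpolant.

To obtain strict convexity as well, let $w$ be the interpolant of $S$ from (a), and fix $a\ne b$ in $\mathbb{R}^N$. If $a$ is not already a first component in $S$, add a triple $(a,w(a),p)$ with $p\in\partial w(a)$. Do the same for $b$. Since $w$ is strictly convex, the enlarged set satisfies the hypotheses of (b). Its $C^1$ convex interpolant $v_{a,b}$ satisfies

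$$\langle\nabla v_{a,b}(a')-\nabla v_{a,b}(b'),\,a'-b'\rangle>0$$

at $(a',b')=(a,b)$, and hence in a neighborhood of that pair.

Countably many of these neighborhoods cover all pairs of distinct points. Let $v_1,v_2,\dots$ be the corresponding functions. Choose weights $\alpha_j>0$ with sum one, decreasing so fast that $v=\sum_j\alpha_jv_j$ converges in $C^1$ on bounded sets. Then $v$ interpolates $S$, and its gradient is strictly monotone. □
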